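# Diffusion Bridge Mixtures, Rectified Flows and a Sharp Regularity Threshold for Vanishing Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion bridge mixture (DBM) transport turns a coupling of two probability measures into a diffusion between them. It is iterated to compute Schrödinger bridges, and the rectified flow is commonly regarded as its limit for vanishing noise. We determine the regularity that this limit requires. If the coupling has finite second moments and a density with half a derivative in a polynomially weighted $L^2$ space, the DBM transport converges in law to a unique, deterministic rectified flow. The exponent $1/2$ is optimal. In every dimension $d\ge2$ and for every $\alpha<1/2$, we construct a coupling of two standard Gaussian distributions for which the output coupling of the DBM transport has no limit. One of its limit points is not induced by any map. The input coupling is dependent, but its density relative to the independent coupling is arbitrarily close to $1$ in the $\alpha$-Hölder norm.

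## 1. Introduction

A transport between two probability measures $\Gamma$ and $\Upsilon$ on $\mathbb R^d$ can be built from any coupling of them. One joins the paired points by simple paths, and then replaces the resulting mixture by a Markov process with the same marginal distributions. Straight lines give the rectified flow (RF) of Liu et al. (2022). Brownian bridges of volatility $\sigma>0$ give the DBM transport. Its iteration, the IDBM procedure, targets the Schrödinger bridge (Peluchetti, 2023; Shi et al., 2023).

Approximating optimal transport requires a small $\sigma$, so it matters how these iterations behave as $\sigma\to0$. Peluchetti (2023, Section 5) argues informally that the DBM transport tends to the RF. Section 6.1 of that work treats Gaussian couplings. In one dimension it shows that the DBM transport remains well posed in the limit, whereas iterative proportional fitting degenerates.

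Noise can even help where the RF is ill defined. Take standard Gaussian marginals and $X_1=-X_0$. All lines meet at time $1/2$, and the RF equation loses uniqueness (Hertrich et al., 2025). Yet the one-dimensional result just mentioned, applied to each coordinate, shows that the DBM coupling converges to $X_1=X_0$. One may therefore expect that a limit always exists, at least for couplings with a positive continuous density.

### 1.1 Our Contributions

We show that this expectation is false, and we locate the regularity at which it becomes true.

Our main result, Theorem 3, is a counterexample in every dimension $d\ge2$. Both marginals are standard Gaussian. The initial coupling is an arbitrarily small $\alpha$-Hölder perturbation of the independent one, for any prescribed $\alpha<1/2$. As $\sigma\to0$, the coupling produced by the first IDBM iteration has at least two limit points. Under one of them, $X_1$ remains random given $X_0$. The Schrödinger bridge problem itself is regular here, since its solution is Gaussian and tends to the identity coupling.

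Theorem 2 is the matching positive result. Finite second moments and half a derivative in a weighted $L^2$ space imply convergence to a deterministic RF, in every dimension. The density need not be positive or bounded. For Gaussian marginals this covers every bounded relative density that is $\alpha$-Hölder with $\alpha>1/2$.

The threshold has a simple origin. Averaging a density along straight lines gains half a derivative, and a velocity field needs one derivative to determine its flow. The main work is to show that nothing more is gained, even with Hölder continuity, positivity and exactly Gaussian marginals.

### 1.2 Structure of the Paper

Section 2 reviews the two transports. Section 3 states the results and Section 4 constructs the counterexample. Section 5 covers related work and Section 6 discusses limitations. All proofs are in Appendix A.

### 1.3 Notation and Preliminaries

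Processes are indexed by $t\in[0,1]$. We set $s:=t-1/2$ and write fields as functions of $(s,x)$. For a path law $M$, the law of $(X_0,X_1)$ is $M_{0,1}$. From now on, initial couplings have a Lebesgue density and finite second moments.

We write $\langle v\rangle:=(1+|v|^2)^{1/2}$, and $\gamma_\nu$ for the density of $\mathcal N_d(0,\nu I)$. The symbol $\nabla$ denotes the spatial gradient or Jacobian. In the plane, $\xi^\perp:=(-\xi_2,\xi_1)$ and $\nabla^\perp:=(-\partial_2,\partial_1)$. The norm $\|\cdot\|_{C^\alpha}$ is the supremum norm plus the Hölder seminorm.

A quantity is *negligible in $\lambda$* if it is $O(\lambda^{-N})$ for every $N$. A function is negligible if each of its $C^m$ norms is.

## 2. Diffusion Bridge Mixtures and Rectified Flows

Let $(X_0,X_1)\sim C$, and set $I_t:=(1-t)X_0+tX_1$ and $V:=X_1-X_0$. We describe $C$ by the density $f(x,v)$ of $(I_{1/2},V)$. Its *current* is

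$$J[f](s,x)=(\rho,j)(s,x):=\int(1,v)\,f(x-sv,v)\,dv. \tag{1}$$

This definition is linear in $f$, and it makes sense for signed $f$ and all real $s$. Every current satisfies the continuity equation $\partial_s\rho+\nabla\cdot j=0$. The function $\rho(s,\cdot)$ is the density of $I_t$, so $\rho(\mp1/2,\cdot)$ are the marginals of $C$.

### 2.1 The DBM Transport

The mixture of Brownian bridges over $C$ has the same time-$t$ law as $I_t+\sqrt\nu Z$. Here $\nu:=\sigma^2t(1-t)$ and $Z$ is an independent standard Gaussian vector. The DBM drift is the conditional mean of $(X_1-X_t)/(1-t)$ given $X_t$ under this mixture. Explicitly,

$$dX_t=b^\sigma(s,X_t)\,dt+\sigma\,dW_t,\qquad b^\sigma=\frac{j*\gamma_\nu}{\rho*\gamma_\nu}+\sigma^2t\,\nabla\log(\rho*\gamma_\nu), \tag{2}$$

where convolutions are in space.

We write $M^\sigma$ for the law of a weak solution of (2) with the marginal distributions of the mixture. One exists by the mimicking theorem for Itô processes with integrable drift and covariance (Brunick and Shreve, 2013, Corollary 3.7). Our results hold for every choice of such solutions.

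### 2.2 Rectified Flows

The RF velocity is $u:=j/\rho$, with $u:=0$ where $\rho=0$. Thus $u(s,I_t)=\mathbb E[V\mid I_t]$. We call a path law a *rectified flow of $C$* if it has marginals $\rho(s,\cdot)$ and is concentrated on absolutely continuous solutions of

$$dX_t=u(s,X_t)\,dt. \tag{3}$$

It is *deterministic* if the path is a function of $X_0$. When (3) is uniquely solvable, this is the usual definition.

**Lemma 1 (Limit points).** *Every sequence $\sigma_n\to0$ has a subsequence along which $M^{\sigma_n}$ converges in law. Every such limit is a rectified flow of $C$.*

## 3. The Vanishing Noise Limit

Let $\hat f(\xi,v)$ be the Fourier transform of $f$ in $x$.

**Theorem 2 (Convergence).** *Let $d\ge1$, and let $C$ have finite second moments and a density satisfying*

$$\iint\langle v\rangle^{d+4}\,\langle\xi\rangle\,|\hat f(\xi,v)|^2\,d\xi\,dv<\infty. \tag{4}$$

*Then $C$ has exactly one rectified flow. It is deterministic, and $M^\sigma$ converges to it in law as $\sigma\to0$.*

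Condition (4) asks for half a derivative, and only in the directions that translate $X_0$ and $X_1$ together.

**Theorem 3 (Non-convergence).** *Let $d\ge2$, $\Gamma=\Upsilon=\mathcal N_d(0,I)$, $0<\alpha<1/2$ and $0<\varepsilon<1$. There is a coupling $C=h\cdot(\Gamma\otimes\Upsilon)$ of $\Gamma$ and $\Upsilon$, with $\|h-1\|_{C^\alpha}\le\varepsilon$, such that:*

*(i) $M^\sigma_{0,1}$ has no limit in law as $\sigma\to0$;*

*(ii) one of its limit points is not concentrated on the graph of any measurable map;*

*(iii) $u$ is continuous, but (3) has several solutions for a set of initial values of positive measure.*

**Corollary 4 (Threshold).** *Let $d\ge2$, and consider couplings $h\cdot(\Gamma\otimes\Upsilon)$ of two standard Gaussian distributions with $\|h\|_{C^\alpha}<\infty$. If $\alpha>1/2$, then $M^\sigma$ converges as $\sigma\to0$ for all of them. If $\alpha<1/2$, it fails to converge for some of them. Moreover, Theorem 2 becomes false if $\langle\xi\rangle$ in (4) is replaced by $\langle\xi\rangle^{\vartheta}$ for any $\vartheta<1$.*

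## 4. Construction of the Coupling

We work in the plane and add the remaining coordinates at the end.

The coupling will produce a sequence of shears on finer and finer scales as $t\uparrow1/2$. The same shears are then undone in reverse order. The convolution in (2) erases every shear whose wavelength is much smaller than $\sigma$. If $\sigma$ lies well between two consecutive wavelengths, the surviving shears cancel. If $\sigma$ equals one of the wavelengths, the noise disturbs that shear, and the disturbance is passed up to the coarsest scale.

### 4.1 Curved Coordinates

Let $f_G$ be the density of the independent Gaussian coupling and $J_G:=J[f_G]$. Its velocity is $4sx/(1+4s^2)$, and its density at $s=0$ is $\pi^{-1}e^{-|x|^2}$.

Call a field $J=(\rho,j)$ on $[-1/2,1/2]\times\mathbb R^2$ *admissible* if it is smooth, satisfies the continuity equation, and has $\|J-J_G\|_{C^4}\le\varepsilon_0$. The constant $\varepsilon_0$ is fixed below. For $(s,x)$ near the origin, let $L(s,x)$ be the position at $s=0$ of the integral curve of $j/\rho$ through $(s,x)$. Define $y[J]=(y_1,y_2)$ by

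$$y_1:=\pi\int_0^{L_1}\rho\big(0,(z,L_2)\big)\,dz+L_2^2,\qquad y_2:=L_2+y_1^2.$$

The continuity equation gives $\rho(s,x)=\rho(0,L)\det\nabla L$. Hence

$$\Big(\partial_s+\frac j\rho\cdot\nabla\Big)y=0,\qquad \det\nabla y=\pi\rho. \tag{5}$$

By the standard theory of ODEs, $J\mapsto y[J]$ is Lipschitz from $C^4$ to $C^2$. It also maps bounded sets of $C^m$ to bounded sets of $C^m$ for $m\ge4$.

For the Gaussian current, $L=x/\sqrt{1+4s^2}$, so

$$y[J_G]=(x_1+x_2^2,\;x_2+x_1^2)+O(|(s,x)|^3).$$

Let $D_v:=\partial_s+v\cdot\nabla$. At the origin, $D_vy_i=v_i$ and $D_v^2y_i=2v_{3-i}^2$. When $|v|\ge1$, one of these has modulus at least $1/2$.

We can therefore fix $r<1/8$ and $\varepsilon_1>0$ with the following property. On $Q:=\{|s|\le r,\ |x|\le r\}$, every $\varphi$ with $\|\varphi-y_i[J_G]\|_{C^2(Q)}\le\varepsilon_1$ satisfies

$$|\partial_s\varphi|+|\nabla\varphi-e_i|\le\tfrac1{10}, \tag{6}$$

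$$\max\Big\{\inf_Q|D_v\varphi|,\ \inf_Q|D_v^2\varphi|\Big\}\ge\tfrac14\qquad\text{for }1\le|v|\le3. \tag{7}$$

Fix $\varepsilon_0$ so that, for admissible $J$, the map $y[J]$ is defined on $2Q$ and lies within $\varepsilon_1/2$ of $y[J_G]$ in $C^2(Q)$. We extend it to all $(s,x)$ by multiplying by a fixed smooth cutoff equal to $1$ on $Q$. By (6), $y(s,\cdot)$ is bi-Lipschitz on $\{|x|\le r\}$ for $|s|\le r$.

### 4.2 Realizing a Shear

Fix a smooth function $\chi$, supported in $\{|x|<r\}$ and equal to $1$ on $\{|x|\le r/2\}$.

**Lemma 5 (Shear realization).** *Let $\lambda\ge1$, $i\in\{1,2\}$ and $\beta\in C_c^\infty(-r,r)$. Let $\varphi$ be smooth with $\|\varphi-y_i[J_G]\|_{C^2(Q)}\le\varepsilon_1$. Suppose that $\int|\beta'|\le c_0$ and*

$$\|\varphi\|_{C^{m+2}(Q)}+\|\beta\|_{C^m}\le c_m\lambda^{m/2}\qquad\text{for all }m\ge0.$$

*Set $w:=\nabla^\perp\big[\lambda^{-1}\beta(s)\chi(x)\cos(\lambda\varphi)\big]$. There is a smooth real function $g(x,v)$, supported in a fixed compact set, such that:*

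*(i) the density component of $J[g]$ vanishes at $s=\pm1/2$;*

*(ii) $\|g\|_{C^\alpha}\lesssim\lambda^{1/2+\alpha}$;*

*(iii) $J[g]-(0,w)$ is negligible in $\lambda$ on $\{|s|\le1/2\}$.*

*Moreover, $\|w*\gamma_\nu\|_\infty\lesssim\lambda^3e^{-\nu\lambda^2/8}+\lambda^{-4}$ for all $\nu>0$. The constants depend on $\varphi$ and $\beta$ only through the sequence $(c_m)$.*

The exponent $1/2$ in (ii) comes from (7), which is why the coordinates were curved.

### 4.3 The Cascade

Let $\delta:=(1/2-\alpha)/3$, and set

$$\lambda_k:=2^{(1+\delta)^k},\qquad s_k:=2^{-k},\qquad \tau_k:=\lambda_k^{-\delta},\qquad A_k:=4^k/\lambda_{k-1}.$$

These are the frequency, starting time, duration and amplitude of shear $k$. We use the levels $k\ge k_0$ for a large $k_0$. Implicit constants never depend on $k_0$, $k$ or $\sigma$. We repeatedly use

$$\sum_{k\ge k_0}2^{ck^2}\lambda_k^{-c'}\longrightarrow0\quad\text{as }k_0\to\infty,\qquad\text{for all }c,c'>0. \tag{8}$$

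Let $i(k)\in\{1,2\}$ have the parity of $k$. Fix a nonnegative $\beta\in C_c^\infty(0,1)$ of integral $1$, and put

$$a_k(s):=\frac{A_k}{\tau_k}\Big[\beta\Big(\frac{s-s_k}{\tau_k}\Big)-\beta\Big(\frac{-s-s_k}{\tau_k}\Big)\Big].$$

This function has integral $-A_k$ on $[-s_k-\tau_k,-s_k]$ and integral $A_k$ on $[s_k,s_k+\tau_k]$. We call these intervals the *windows* of level $k$. For large $k_0$, all windows are disjoint and lie in $(-r,r)$.

The error in Lemma 5(iii) persists outside the windows, and it may exceed the wavelengths of much finer levels. We therefore absorb it into the background and adapt later shears to the new background.

Start from $J_{k_0}:=J_G$. Given an admissible $J_k$, let $\varphi_k$ be the space-time mollification of $y_{i(k)}[J_k]$ at scale $\lambda_k^{-1/2}$. We use a fixed real Schwartz kernel whose Fourier transform equals $1$ near the origin. Set

$$w_k:=\frac{(-1)^k}{\pi}\,a_k(s)\,\nabla^\perp\big[\lambda_k^{-1}\chi\cos(\lambda_k\varphi_k)\big].$$

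Apart from the factor $(-1)^kA_k/(\pi\tau_k)$, this has the form required by Lemma 5. Let $g_k$ be the function given by that lemma, multiplied by the same factor. Define

$$J_{k+1}:=J_k+J[g_k]-(0,w_k),\qquad f:=f_G+\sum_{k\ge k_0}g_k.$$

**Proposition 6 (The coupling).** *For large $k_0$, the recursion is well defined. The function $f$ is the density of a coupling of two standard Gaussian distributions, and $\|f/f_G-1\|_{C^\alpha}\to0$ as $k_0\to\infty$. Its current is*

$$J[f]=\Big(\rho,\ \bar j+\sum_kw_k\Big),$$

*where $\bar J:=(\rho,\bar j)$ is admissible and equals $J_G$ outside a compact set. With $y:=y[\bar J]$, on $\{|x|\le r/2\}$ we have*

$$(\nabla y)\,\frac{w_k}{\rho}=a_k(s)\Big[\sin(\lambda_ky_{i(k)})\,e_{i(k-1)}+O(\lambda_k^{-2})\Big]. \tag{9}$$

Thus level $k$ reads coordinate $i(k)$ and moves the coordinate that level $k-1$ reads.

### 4.4 Two Noise Regimes

For this coupling and $X\sim M^\sigma$, define

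$$U_s:=X_{1/2+s},\qquad Y_s:=y(s,U_s),\qquad s_*:=s_{k_0-1},\qquad \ell:=1/\lambda_{k_0-1}.$$

Let $E$ be the event $\{|U_{-s_*}|<r/8\}$. Let $\mathcal F$ be the $\sigma$-algebra at time $t=1/2$ of the filtration in which (2) is solved.

**Proposition 7 (Cancellation and amplification).** *Fix $k_0$ large enough, and let $K\to\infty$.*

*(i) If $\sigma=\lambda_K^{-1-\delta/2}$, then $\Pr\big[E,\ |Y_{s_*}-Y_{-s_*}|>\ell\big]\to0$.*

*(ii) If $\sigma=\lambda_K^{-1}$, then $\Pr\big[E,\ |Y_{s_*}-P|\le2\ell\big]\le\frac14\Pr[E]+o(1)$, uniformly over $\mathcal F$-measurable random vectors $P$.*

The length $\ell$ does not depend on $K$, so the difference between the two regimes survives in the limit.

## 5. Additional Related Literature

Liu et al. (2022) assume that (3) is uniquely solvable. Hertrich et al. (2025) give a sufficient condition based on smoothness of the conditional law of $X_0$ given $X_1$. They also exhibit the singular coupling $X_1=-X_0$. Chambolle and Hertrich (2026) use that coupling to show that weak rectified couplings need not be unique. As noted in Section 1, vanishing noise does select a limit in their example.

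We are not aware of an earlier coupling for which the DBM transport has no limit, or of a sharp regularity condition for the RF. The convergence rates of Gentiloni Silveri et al. (2025) concern a different limit, in which the noise is fixed and large and the number of iterations grows.

Theorem 2 combines classical tools. The gain of half a derivative is the velocity averaging effect of Golse et al. (1988). Uniqueness of flows for Sobolev fields is due to DiPerna and Lions (1989), and we follow the maximal function approach of Crippa and De Lellis (2008). We handle zeros of $\rho$ by following integral curves of the space-time current, as Teufel and Tumulka (2005) do for Bohmian trajectories. Lemma 1 adapts the proof of the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1).

The dynamics behind Theorem 3 are borrowed from fluid mechanics. Non-uniqueness caused by ever finer stirring goes back to Aizenman (1978) and Depauw (2003). Colombo et al. (2023) use stirring followed by its time reversal to show that neither vanishing diffusivity nor mollification selects a limit for general Hölder fields. Alternating shears adapted to a coarser flow appear in Armstrong and Vicol (2025).

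In those works the velocity is chosen freely. Here it must come from a probability density through (1), with Gaussian marginals. Each spatial Fourier coefficient of the current is then analytic in time, so the stages cannot simply be switched on and off. Lemma 5 and the recursion of Section 4.3 overcome this constraint at the optimal regularity.

The formula used in Lemma 5 is a filtered ray transform of the kind used in tomography (Natterer, 1986). Mollifying to avoid a loss of derivatives is standard in convex integration (Conti et al., 2012).

## 6. Discussion

The identification of the RF with the noiseless DBM transport extends from Gaussian couplings to all couplings with finite second moments that satisfy (4). For $d\ge2$, no smaller order of differentiability suffices. Below the threshold, the limit can fail to exist even though the marginals are Gaussian and the RF velocity is continuous.

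Theorem 3 concerns the first IDBM iteration from a dependent coupling. We do not know whether convergence can fail for the independent coupling of two rough densities. The distance between our two limit points is positive but small, and we have not optimized it. The threshold is exact in the Sobolev scale, while the Hölder endpoint $\alpha=1/2$ remains open. Finally, Theorem 2 cannot be iterated directly, because its limit coupling is singular.

## Appendix A. Proofs

### Proof of Lemma 1

Let $u^\sigma:=(j*\gamma_\nu)/(\rho*\gamma_\nu)$. This is the conditional mean of $u(s,I_t)$ given $I_t+\sqrt\nu Z$. The second term of $b^\sigma$ is the conditional mean of $-\sigma\sqrt{t/(1-t)}\,Z$. Since the marginals match, under $M^\sigma$ we have

$$X_t=X_0+\int_0^tu^\sigma+R_t,\qquad \mathbb E\int_0^1|u^\sigma|^2\le\mathbb E|V|^2,\qquad \mathbb E\sup_t|R_t|\lesssim\sigma,$$

where fields are integrated along the path. This gives tightness along $\sigma_n$. Any limit $M$ has marginals $\rho(s,\cdot)$.

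For a field $q$, set $F_q(X):=1\wedge\sup_t|X_t-X_0-\int_0^tq|$. If $q$ is continuous with compact support, then $F_q$ is continuous, and Jensen's inequality gives

$$\mathbb E_{M^\sigma}F_q\le O(\sigma)+\int_0^1\mathbb E\big|u(s,I_t)-q(s,I_t+\sqrt\nu Z)\big|\,dt.$$

Hence $\mathbb E_MF_q\le\|u-q\|_{L^1(\rho)}$, and so $\mathbb E_MF_u\le2\|u-q\|_{L^1(\rho)}$. Such fields $q$ are dense in $L^1(\rho)$. Therefore $\mathbb E_MF_u=0$. ∎

### Proof of Theorem 2

*Regularity of the current.* For $\xi\ne0$, let $n:=\xi/|\xi|$ and

$$F(p,\xi):=\int_{v'\perp n}(1,\,pn+v')\,\hat f(\xi,pn+v')\,dv'.$$

The spatial Fourier transform of $J:=J[f]$ is $\hat J(s,\xi)=\int e^{-isp|\xi|}F(p,\xi)\,dp$. Apply Plancherel's identity in $p$, and then Cauchy–Schwarz with $\int_{\mathbb R^{d-1}}\langle v'\rangle^{-d}dv'<\infty$. This gives

$$\int_{\mathbb R}\big(|\xi|^2|\hat J|^2+|\partial_s\hat J|^2\big)ds=2\pi|\xi|\int(1+p^2)|F|^2dp\lesssim|\xi|\int\langle v\rangle^{d+4}|\hat f(\xi,v)|^2dv.$$

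By (4), the space-time gradient of $J$ lies in $L^2(\mathbb R^{1+d})$. The pointwise maximal function inequality for Sobolev functions (Hajłasz, 1996) then provides a Borel function $G\in L^2(\mathbb R^{1+d})$ with

$$|J(z)-J(z')|\le|z-z'|\,\big(G(z)+G(z')\big)\qquad\text{for all }z,z'.$$

Here $G$ is set to $+\infty$ on the exceptional null set. Wherever both currents are nonzero, it follows that

$$\left|\frac{J(z)}{|J(z)|}-\frac{J(z')}{|J(z')|}\right|\le\frac{2|J(z)-J(z')|}{\max(|J(z)|,|J(z')|)}\le2|z-z'|\left(\frac{G(z)}{|J(z)|}+\frac{G(z')}{|J(z')|}\right). \tag{10}$$

*Uniqueness.* Consider any rectified flow and its space-time curve $z=(s,X_t)$. Almost surely, $\rho>0$ along this curve at almost every time. The speed of the curve is $|J|/\rho$ and its unit tangent is $J/|J|$. For every $R<\infty$,

$$\mathbb E\int_0^1\frac{G}{|J|}\,\frac{|J|}{\rho}\,1_{\{|X_t|\le R\}}\,dt\le\int_{-1/2}^{1/2}\int_{|x|\le R}G\,dx\,ds<\infty.$$

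Thus almost every curve has unit tangent $J/|J|$ and makes $G/|J|$ integrable with respect to arc length. This class of curves does not depend on the chosen rectified flow.

Take two curves of the class with the same starting point, and parametrize them by arc length. By (10) and Grönwall's lemma, they agree up to the shorter length. At that length both have reached $t=1$, so they are equal.

Consequently, the conditional laws of any two rectified flows given $X_0$ are the same Dirac mass, $\Gamma$-almost surely. Lemma 1 gives existence and convergence. ∎

### Proof of Lemma 5

We have

$$w=\beta\big[-\chi\sin(\lambda\varphi)\nabla^\perp\varphi+\lambda^{-1}\cos(\lambda\varphi)\nabla^\perp\chi\big]. \tag{11}$$

*Frequency localization.* Let $\tilde w(\omega,\xi)$ be the space-time Fourier transform of $w$, and put $R:=\lambda+|\omega|+|\xi|$. Suppose that $(\omega,\xi)/\lambda$ lies outside

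$$S:=\{|\omega|\le\tfrac14,\ \tfrac34\le|\xi|\le\tfrac32\}.$$

By (6), the gradients of the phases $\pm\lambda\varphi-\omega s-\xi\cdot x$ then have size at least a constant times $R$. For $m\ge1$, the $m$-th derivatives of these gradients are $O(R\lambda^{m/2})$, and those of the amplitudes in (11) are $O(\lambda^{m/2})$. Integrating by parts $2N$ times gives $|\tilde w|\lesssim(\lambda^{1/2}/R)^{2N}\le R^{-N}$.

Fix a smooth, real, even function $\zeta$, equal to $1$ on $S$ and supported in $\{|\omega|\le\frac12,\ \frac12\le|\xi|\le2\}$. Let $w^\flat$ have Fourier transform $\zeta(\cdot/\lambda)\tilde w$. Then $w-w^\flat$ is negligible. The transform of $w^\flat$ is bounded, has support of volume $O(\lambda^3)$, and vanishes for $|\xi|<\lambda/2$. This proves the bound on $w*\gamma_\nu$.

*An exact preimage of $w^\flat$.* Fix a smooth, real, even function $\kappa$, supported in $\{1\le|q|\le2\}$, with $\int q^2\kappa(q)\,dq=1$. For $n=\xi/|\xi|$, write $v=pn+qn^\perp$. Define $g^\flat$ through its Fourier transform in $x$:

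$$\hat g^\flat(\xi,v):=\frac{|\xi|}{2\pi}\,\kappa(q)\;v\cdot\tilde w^\flat(-\xi\cdot v,\xi).$$

Then $g^\flat$ is a real Schwartz function. On the support of $\hat g^\flat$ we have $|p|\le1$, and hence $1\le|v|\le3$.

Since $w^\flat$ is divergence free, $\tilde w^\flat=Hn^\perp$ for a scalar function $H$. Therefore $\hat g^\flat=\frac{|\xi|}{2\pi}q\kappa(q)H(-p|\xi|,\xi)$. The spatial transform of $J[g^\flat]$ is

$$\iint(1,\,pn+qn^\perp)\,e^{-isp|\xi|}\,\hat g^\flat\,dp\,dq.$$

Its density component and its $n$ component vanish because $q\kappa(q)$ is odd. Its $n^\perp$ component is $\frac1{2\pi}\int e^{is\omega}H(\omega,\xi)\,d\omega$. Thus $J[g^\flat]=(0,w^\flat)$.

*Size of the preimage.* We can write $g^\flat(\cdot,v)=K_v*T_v$, where

$$T_v(x):=\int v\cdot w(s,x+sv)\,ds,\qquad \hat K_v(\xi):=\lambda\,\Lambda(\xi/\lambda,v),$$

$$\Lambda(\eta,v):=\frac{|\eta|}{2\pi}\,\kappa\Big(\frac{v\cdot\eta^\perp}{|\eta|}\Big)\,\zeta(-\eta\cdot v,\eta).$$

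The function $\Lambda$ is fixed, smooth and compactly supported. Hence $\|K_v\|_{L^1}+\|\nabla_vK_v\|_{L^1}\lesssim\lambda$.

Let $1\le|v|\le3$. The line $s\mapsto(s,x+sv)$ meets $Q$ in an interval, on which the amplitudes in (11) have bounded supremum and bounded variation. We distinguish the two cases in (7).

- If $|D_v\varphi|\ge1/4$ on $Q$, one integration by parts gives $|T_v|\lesssim\lambda^{-1}$.
- If $|D_v^2\varphi|\ge1/4$ on $Q$, we use van der Corput's lemma (Stein, 1993, Chapter VIII). It states that $|\int e^{i\lambda\phi}a|\lesssim\lambda^{-1/2}(\sup|a|+\int|a'|)$ on any interval where $|\phi''|\ge1/4$. This gives $|T_v|\lesssim\lambda^{-1/2}$.

The derivative $\nabla w$ equals $\lambda$ times an oscillatory term of the same kind, plus a bounded term. So $|\nabla_{x,v}T_v|\lesssim\lambda^{1/2}$. We conclude that $|g^\flat|\lesssim\lambda^{1/2}$ and $|\nabla_{x,v}g^\flat|\lesssim\lambda^{3/2}$. Interpolation gives (ii) for $g^\flat$.

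*Support and marginals.* The function $T_v$ is supported in $\{|x|\le4r\}$, and each of its derivatives is polynomially bounded in $\lambda$. The kernel $K_v$ decays rapidly on the scale $1/\lambda$. Hence $g^\flat$ is negligible on $\{|x|\ge2\}$. Multiply it by a fixed cutoff in $x$ equal to $1$ on $\{|x|\le2\}$.

Both endpoint marginals of $g^\flat$ vanish. After the cutoff they are negligible functions $m_0$ and $m_1$, supported in a fixed compact set, with a common integral $\bar m$. Fix a smooth, compactly supported probability density $\psi$. In the variables $(x_0,x_1)$, subtract

$$m_0\otimes\psi+\psi\otimes m_1-\bar m\,\psi\otimes\psi.$$

The result $g$ satisfies (i). It differs from $g^\flat$ by a negligible function with bounded support in $v$, so (ii) and (iii) hold. ∎

### Proof of Proposition 6

Suppose that $J_k$ is admissible. Then $y[J_k]$ is bounded in $C^3$, so

$$\|\varphi_k-y_{i(k)}[J_k]\|_{C^2}\lesssim\lambda_k^{-1/2},\qquad \|\varphi_k\|_{C^{m+2}}\lesssim_m\lambda_k^{m/2}.$$

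Lemma 5 therefore applies, with a sequence $(c_m)$ independent of $k$ and $k_0$. Since $A_k/\tau_k\le4^k\lambda_k^{-1+2\delta}\le1$, the increment $J_{k+1}-J_k$ is negligible in $\lambda_k$. It satisfies the continuity equation and is supported in a fixed compact set. For large $k_0$, the bounds on the $C^4$ norms of the increments sum to less than $\varepsilon_0$. This closes the induction.

It follows that $J_k$ converges to an admissible $\bar J$, and that $\bar J-J_k$ is negligible in $\lambda_k$. In particular, the $J_k$ are bounded in every $C^m$. All moments of positive order of the mollifying kernel vanish, so the mollification error is negligible too. Hence $\|\varphi_k-y_{i(k)}\|_{C^2(Q)}\lesssim\lambda_k^{-3}$.

By (5), $(\nabla y)\nabla^\perp y_1=\pi\rho\,e_2$ and $(\nabla y)\nabla^\perp y_2=-\pi\rho\,e_1$. Together with (11), this proves (9).

Finally,

$$\|g_k\|_{C^\alpha}\lesssim4^k\lambda_k^{-1+2\delta+1/2+\alpha}=4^k\lambda_k^{-\delta}.$$

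The $g_k$ share a compact support, on which $f_G$ is smooth and positive. By (8), $\|f/f_G-1\|_{C^\alpha}\to0$. In particular, $f>0$ for large $k_0$. The marginals are unchanged by Lemma 5(i). Summing the recursion gives the formula for $J[f]$. ∎

### Proof of Proposition 7

We need an elementary equidistribution estimate.

**Lemma 8.** *Let $\Theta$ have a density $p$ on $\mathbb R$ of total variation at most $B$, and let $\mu\ge1$. The law of $\mu\sin\Theta$ modulo $2\pi$ is within total variation distance $O((1+B)\mu^{-1/2})$ of the uniform law.*

*Proof.* Split $\mathbb R$ into the intervals of length $\pi$ on which the sine is monotone. The suprema of $p$ over these intervals sum to at most $1+B$. Let $\eta:=\mu^{-1/2}$. The event $\{|\cos\Theta|\le\eta\}$ has probability $O((1+B)\eta)$.

On each interval, the function $1_{\{|\cos|>\eta\}}/|\cos|$ has supremum and variation $O(1/\eta)$. Off the exceptional event, $\sin\Theta$ therefore has a sub-probability density of variation $O((1+B)/\eta)$. Multiplication by $\mu$ divides this variation by $\mu$. The periodization of a function differs from its mean by at most the variation of that function. The total error is $O((1+B)(\eta+1/(\eta\mu)))$. ∎

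*The equation for $Y$.* Let $\sigma$ take either of the two values in the proposition, and put $\bar u:=\bar j/\rho$. By (2) and Proposition 6, locally uniformly in space,

$$b^\sigma=\bar u+O(\sigma^2)+\sum_k\frac{w_k*\gamma_\nu}{\rho*\gamma_\nu}. \tag{12}$$

For $k>K$ we have $\sigma\lambda_k\ge\lambda_k^{\delta/(2+2\delta)}$, and $\nu\ge\sigma^2/5$ on the windows. By Lemma 5, these levels contribute $O(\sigma^2)$ to (12).

For $k\le K$ we have $\sigma\lambda_k\le1$. Let $|x|\le r/4$, and use (9) inside the convolution. Freeze the non-oscillating factors at $x$, and replace $y_{i(k)}$ by its first-order expansion at $x$. The resulting error is $|a_k|\,O(\sigma+\lambda_k\sigma^2)=|a_k|\,O(\sigma)$. This bound also covers the Gaussian mass outside $\{|x|\le r/2\}$. The remaining Gaussian integral multiplies the sine by

$$\varrho_k(s,x):=\exp\big(-\tfrac12\nu\lambda_k^2|\nabla y_{i(k)}(s,x)|^2\big).$$

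By Itô's formula and (5), while $|s|\le s_*$ and $|U_s|\le r/4$,

$$dY_s=\sum_{k=k_0}^Ka_k(s)\Big[\varrho_k\sin\big(\lambda_kY_s^{i(k)}\big)e_{i(k-1)}+O(\sigma+\lambda_k^{-2})\Big]ds+O(\sigma^2)\,ds+dN_s. \tag{13}$$

Here $dN_s:=\sigma\nabla y(s,U_s)\,dW_s$, and $W$ is now indexed by $s$.

Let $\Omega_K$ be the event on which all of the following hold:

- $\sigma W$ oscillates by at most $r/16$ on $[-s_*,s_*]$;
- $N$ oscillates by at most $K\sigma$ on $[-s_*,s_*]$;
- $N$ oscillates by at most $K\sigma\sqrt{\tau_K}$ on $[s_K,s_K+\tau_K]$.

Doob's inequality gives $\Pr[\Omega_K]\to1$. Inside $\{|x|\le r/4\}$, the drift (12) moves $U$ by $O(s_*+\sum_kA_k)$ during $[-s_*,s_*]$. For large $k_0$ this is less than $r/16$. Thus, on $E\cap\Omega_K$, the process stays in that ball and (13) holds throughout $[-s_*,s_*]$. The pathwise estimates below are made on this event.

*Proof of (i).* Put $\eta_k:=K\sigma+\lambda_k^{-2}$ and $\Delta_k:=|Y_{s_k}-Y_{-s_k}|$. No level $k\le K$ acts on $[-s_K,s_K]$, so $\Delta_K\lesssim\eta_K$.

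During either window of level $k$, the coordinate $Y^{i(k)}$ varies by $O(\eta_k)$. Also $1-\varrho_k\lesssim\lambda_k\sigma$. The two windows together therefore displace $Y$ by

$$A_k\Big[\sin\big(\lambda_kY_{s_k}^{i(k)}\big)-\sin\big(\lambda_kY_{-s_k}^{i(k)}\big)\Big]e_{i(k-1)}+O(A_k\lambda_k\eta_k).$$

Since $A_k\lambda_k\ge1$, we obtain $\Delta_{k-1}\lesssim A_k\lambda_k(\Delta_k+\eta_k)$. The products of these factors telescope:

$$\prod_{l=k_0}^kA_l\lambda_l\le2^{k(k+1)}\lambda_k\,\ell.$$

Iterating the recursion gives, for some constant $c$,

$$\Delta_{k_0-1}\le\ell\sum_{k=k_0}^K2^{ck^2}\lambda_k\eta_k\le\ell\Big(K^22^{cK^2}\lambda_K^{-\delta/2}+\sum_{k\ge k_0}2^{ck^2}\lambda_k^{-1}\Big).$$

By (8), the last sum is at most $1/2$ for large $k_0$. The first term tends to $0$ as $K\to\infty$. This proves (i).

*Proof of (ii).* Now $\sigma=1/\lambda_K$. For $k_0-1\le k\le K$, define the phases

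$$\theta_k:=\lambda_kY_{s_k}^{i(k)},\qquad \bar\theta_k:=\lambda_kY_0^{i(k)}.$$

Let $\bar U$ be the integral curve of $\bar u$ with $\bar U_0=U_0$. Both $\bar U$ and the $\bar\theta_k$ are $\mathcal F$-measurable. When $|U_0|\le r/4$, the curve $\bar U$ stays in $\{|x|\le r/2\}$ up to time $s_*$, and $y(s,\bar U_s)=Y_0$. Hence $|U_s-\bar U_s|\lesssim|Y_s-Y_0|$.

**Step 1: the finest phase is almost Gaussian.** Set

$$Z_K:=\int_0^{s_K}\nabla y_{i(K)}(s,\bar U_s)\cdot dW_s.$$

Given $\mathcal F$, this is a centered Gaussian variable. By (6), its variance is at least $2^{-K-1}$ on $\{|U_0|\le r/4\}$.

By (13), $\theta_K-\bar\theta_K$ equals the same integral with $U$ in place of $\bar U$, up to $O(\sigma)$. On $[0,s_K]$ we have $|U_s-\bar U_s|\lesssim K\sigma$. The difference of the two integrals thus has quadratic variation $O(K^2\sigma^2)$ on $E\cap\Omega_K$. After discarding a further event of probability $O(K^{-2})$, this difference is at most $K^2\sigma$. Therefore, for large $K$,

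$$|\theta_K-\bar\theta_K-Z_K|\le\lambda_K^{-\delta/3}. \tag{14}$$

**Step 2: each phase determines the next.** Put $\mu_k:=4^k$ for $k<K$, and $\mu_K:=4^K\varrho_K(s_K,\bar U_{s_K})$. These numbers are $\mathcal F$-measurable. By (6), $4^K/2\le\mu_K\le4^K$ on $\{|U_0|\le r/4\}$. We claim that

$$|\theta_{k-1}-\bar\theta_{k-1}-\mu_k\sin\theta_k|\le\lambda_k^{-\delta/3},\qquad k_0\le k\le K. \tag{15}$$

To see this, integrate coordinate $i(k-1)$ of (13) over $[0,s_{k-1}]$ and multiply by $\lambda_{k-1}$. Level $k$ has total weight $\lambda_{k-1}A_k=4^k$. For large $k_0$ we have $\lambda_{k-1}/\lambda_k\le\lambda_k^{-\delta/2}$ and $A_k\le\lambda_k^{-\delta}$, and $k/\lambda_k$ is decreasing. There are five sources of error.

1. The levels $l>k$ contribute $O(\lambda_{k-1}A_{k+1})=O(4^k\lambda_k^{-\delta/2})$.
2. The last two terms of (13) contribute $O(\lambda_{k-1}K/\lambda_K)=O(k\lambda_k^{-\delta/2})$.
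3. The remainder of level $k$ contributes $O(4^k(\sigma+\lambda_k^{-2}))=O(4^k/\lambda_k)$.
4. The phase $\lambda_kY_s^{i(k)}$ moves away from $\theta_k$ during the window. For $k<K$ it moves by $O(\lambda_kK/\lambda_K+A_k)=O(k\lambda_k^{-\delta})$. For $k=K$ it moves by $O(K\sqrt{\tau_K}+A_K+\sigma)=O(K\lambda_K^{-\delta/2})$.
5. The factor $\varrho_k$ differs from $\mu_k/4^k$. For $k<K$ the difference is $O(\lambda_k^2/\lambda_K^2)=O(\lambda_k^{-2\delta})$. For $k=K$ it is $O(\tau_K+K\sigma+A_K)=O(\lambda_K^{-\delta})$.

The last two errors are multiplied by $4^k$. The total is $O(k4^k\lambda_k^{-\delta/2})$, which proves (15) for large $k_0$.

**Step 3: the coarsest phase is spread out.** Define the exact recursion

$$\Theta_K:=\bar\theta_K+Z_K,\qquad \Theta_{k-1}:=\bar\theta_{k-1}+\mu_k\sin\Theta_k.$$

By (14), (15) and (8),

$$|\theta_{k_0-1}-\Theta_{k_0-1}|\le2\sum_{k=k_0}^K2^{k(k+1)}\lambda_k^{-\delta/3}\le1. \tag{16}$$

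We now condition only on $\mathcal F$, on the event $E\cap\{|U_0|\le r/4\}\in\mathcal F$. The density of $\Theta_K$ has variation $O(2^{K/2})$. By Lemma 8, $\Theta_{K-1}$ modulo $2\pi$ is within $O(2^{-K/2})$ of uniform.

Each subsequent step, from $\Theta_k$ to $\Theta_{k-1}$, adds $O(2^{-k})$ to this distance. This follows from Lemma 8 for a uniform angle, because applying a map cannot increase total variation distance. So $\Theta_{k_0}$ modulo $2\pi$ is within $O(2^{-k_0}+2^{-K/2})$ of uniform.

The sine of a uniform angle falls in an interval of length $a$ with probability $O(\sqrt a)$. Hence $\Theta_{k_0-1}$ falls in any $\mathcal F$-measurable interval of length $6$ with conditional probability $O(2^{-k_0}+2^{-K/2})$. This is at most $1/4$ for large $k_0$ and $K$.

If $|Y_{s_*}-P|\le2\ell$ and (16) holds, then $\Theta_{k_0-1}$ is within $3$ of $\lambda_{k_0-1}P^{i(k_0-1)}$. The part of $E$ on which (16) or $|U_0|\le r/4$ fails has probability $o(1)$ and does not depend on $P$. This proves (ii). ∎

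### Proof of Theorem 3

Take the coupling of Proposition 6, with $k_0$ large enough that $\|h-1\|_{C^\alpha}\le\varepsilon$ and Proposition 7 holds. If $d>2$, take its product with the independent Gaussian coupling in the other coordinates. The drift (2) then splits into two blocks. The first two coordinates, denoted by $X'$, form a planar DBM transport, and the whole vector $X_0$ is $\mathcal F$-measurable.

The field $\bar u$ is smooth, and it is linear in $x$ outside a compact set. Its flow therefore consists of bi-Lipschitz maps. Let $\Phi_0$ be the flow from $s=-1/2$ to $s=-s_*$, and $\Phi_1$ the flow from $s=1/2$ back to $s=s_*$.

No shear acts for $|s|\ge s_*$. By (12), tightness and Grönwall's lemma,

$$U_{-s_*}-\Phi_0(X_0')\to0,\qquad U_{s_*}-\Phi_1(X_1')\to0$$

in probability as $\sigma\to0$. Define

$$H_0(x):=y(-s_*,\Phi_0(x')),\qquad H_1(x):=y(s_*,\Phi_1(x')),\qquad B:=\{x:|\Phi_0(x')|<r/8\}.$$

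The functions $H_0$ and $H_1$ are continuous. The set $B$ is open, with $\Gamma(B)>0$ and $\Gamma(\partial B)=0$. The events $E$ and $\{X_0\in B\}$ thus differ by an event of vanishing probability.

Let $C'$ and $C''$ be limit points of $M^\sigma_{0,1}$ along the sequences in Proposition 7(i) and (ii), respectively. The portmanteau theorem gives

$$C'\big[X_0\in B,\ |H_1(X_1)-H_0(X_0)|\le\ell\big]=\Gamma(B).$$

It also gives, for every continuous $H:\mathbb R^d\to\mathbb R^2$,

$$C''\big[X_0\in B,\ |H_1(X_1)-H(X_0)|<2\ell\big]\le\Gamma(B)/4. \tag{17}$$

Taking $H=H_0$ shows that $C'\ne C''$, which proves (i).

Suppose that $X_1=T(X_0)$ under $C''$ for a measurable map $T$. By Lusin's theorem, some continuous $H$ agrees with $H_1\circ T$ outside a set of $\Gamma$-measure at most $\Gamma(B)/2$. This contradicts (17) and proves (ii).

The $w_k$ have disjoint supports in time and tend to zero uniformly, so $u$ is continuous. By Lemma 1, $C''$ is the endpoint law of a rectified flow. If (3) had a unique solution for almost every initial value, this flow would be deterministic. That would contradict (ii), so (iii) follows. ∎

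### Proof of Corollary 4

Let $\|h\|_{C^\alpha}<\infty$ with $\alpha\le1$. Gaussian decay gives

$$\iint\langle v\rangle^{d+4}|f(x+z,v)-f(x,v)|^2\,dx\,dv\lesssim\min(|z|^{2\alpha},1).$$

Integrate this against $|z|^{-d-\vartheta}dz$, where $0<\vartheta<2\alpha$. By Plancherel's identity, (4) holds with $\langle\xi\rangle^\vartheta$ in place of $\langle\xi\rangle$.

For $\alpha>1/2$, take $\vartheta=1$ and apply Theorem 2. For $\alpha<1/2$, apply Theorem 3. Given $\vartheta<1$, the coupling of Theorem 3 with $\alpha>\vartheta/2$ proves the last statement. ∎

## References

- M. Aizenman. On vector fields as generators of flows: a counterexample to Nelson's conjecture. *Annals of Mathematics*, 1978.
- L. Ambrosio, N. Gigli and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.
- S. Armstrong and V. Vicol. Anomalous diffusion by fractal homogenization. *Annals of PDE*, 2025.
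- G. Brunick and S. Shreve. Mimicking an Itô process by a solution of a stochastic differential equation. *Annals of Applied Probability*, 2013.
- A. Chambolle and J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
- M. Colombo, G. Crippa and M. Sorella. Anomalous dissipation and lack of selection in the Obukhov–Corrsin theory of scalar turbulence. *Annals of PDE*, 2023.
- S. Conti, C. De Lellis and L. Székelyhidi. h-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. In *Nonlinear Partial Differential Equations*, Abel Symposia, 2012.
- G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *Journal für die reine und angewandte Mathematik*, 2008.
- R. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Inventiones Mathematicae*, 1989.
- M. Gentiloni Silveri, G. Conforti and A. Durmus. Exponential convergence guarantees for Iterative Markovian Fitting. arXiv:2510.20871, 2025.
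- F. Golse, P.-L. Lions, B. Perthame and R. Sentis. Regularity of the moments of the solution of a transport equation. *Journal of Functional Analysis*, 1988.
- P. Hajłasz. Sobolev spaces on an arbitrary metric space. *Potential Analysis*, 1996.
- J. Hertrich, A. Chambolle and J. Delon. On the relation between rectified flows and optimal transport. arXiv:2505.19712, 2025.
- X. Liu, C. Gong and Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. arXiv:2209.03003, 2022.
- F. Natterer. *The Mathematics of Computerized Tomography*. Teubner and Wiley, 1986.
- S. Peluchetti. Diffusion bridge mixture transports, Schrödinger bridge problems and generative modeling. *Journal of Machine Learning Research*, 2023.
- Y. Shi, V. De Bortoli, A. Campbell and A. Doucet. Diffusion Schrödinger bridge matching. arXiv:2303.16852, 2023.
- E. M. Stein. *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*. Princeton University Press, 1993.
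- S. Teufel and R. Tumulka. Simple proof for global existence of Bohmian trajectories. *Communications in Mathematical Physics*, 2005.
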